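\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\def\R{\mathbb R}
\def\C{\mathcal C}
\def\D{\mathcal D}
\def\K{\mathcal K}
\def\rl{r_{\rm loc}}
\def\rg{r_{\rm glob}}

\begin{document}

\title{On the Best Linear Convergence Rate of Generalized ADMM:\\ Optimal Tuning Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized alternating direction method of multipliers (GADMM) converges linearly on strongly convex quadratic programs for every penalty parameter $\sigma>0$ and relaxation factor $\rho\in(0,2)$. We study the best rate that these two parameters can achieve on a given problem. For every $\varepsilon>0$, we prove that no algorithm can distinguish problems whose rate can be tuned arbitrarily close to $0$ from problems whose rate is at least $1-\varepsilon$ for all $(\sigma,\rho)$. For the local rate, this holds for nonnegative least squares. For the global rate, it holds for box-constrained problems with a strictly complementary solution. Consequently, the optimally tuned rate cannot be approximated within any error below $1/2$, and every computable rule for choosing $(\sigma,\rho)$ gives a rate of at least $1-\varepsilon$ on some problem whose optimal rate is $0$.
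\end{abstract}

\noindent\textbf{Keywords:} Alternating direction method of multipliers; relaxation factor; linear convergence rate; parameter selection; undecidability

\section{Introduction}

Let $Q$ be a symmetric positive definite $N\times N$ matrix, let $q\in\R^N$, and let $\C\subseteq\R^N$ be a box, that is, a product of nonempty closed intervals. All finite data are rational. We consider the convex composite problem
\begin{equation}\label{qp}
\min\ \tfrac12\langle y,Qy\rangle+\langle q,y\rangle+\delta_\C(z)\qquad\text{s.t.}\quad y-z=0,
\end{equation}
where $\delta_\C$ is the indicator function of $\C$. It has a unique Karush--Kuhn--Tucker (KKT) point $\bar u=(\bar y,\bar z,\bar x)$, where $\bar x$ is the multiplier. The case $\C=\R^N_+$ is nonnegative least squares.

The alternating direction method of multipliers goes back to Glowinski \& Marroco \cite{GM75} and Gabay \& Mercier \cite{GM76}. Eckstein \& Bertsekas \cite{EB} added a relaxation factor, and on \eqref{qp} their method reads as follows.

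\begin{framed}
\noindent\textbf{Algorithm GADMM.} Choose $\sigma>0$, $\rho\in(0,2)$ and $u^0=(y^0,z^0,x^0)$. For $k=0,1,\dots$, compute
\begin{equation}\label{gadmm}
\left\{\begin{aligned}
y^{k+1}&=(Q+\sigma I)^{-1}(\sigma z^k+x^k-q),\\
z^{k+1}&=\operatorname{Proj}_\C\big(z^k+\rho(y^{k+1}-z^k)-x^k/\sigma\big),\\
x^{k+1}&=x^k-\sigma\big(\rho(y^{k+1}-z^k)-(z^{k+1}-z^k)\big).
\end{aligned}\right.
\end{equation}
\end{framed}

Building on Han et al.\ \cite{HSZ}, Wang, Li \& Xiao \cite{WLX} established a local linear rate for the semi-proximal GADMM under calmness, and a global linear rate for piecewise linear-quadratic problems. Their contraction factors are upper bounds. For \eqref{qp}, the exact local and global rates are
\begin{align*}
\rl(\sigma,\rho)&:=\sup_{u^0}\ \limsup_{k\to\infty}\|u^k-\bar u\|^{1/k},\\
\rg(\sigma,\rho)&:=\inf\big\{\vartheta>0:\ \exists C\ \forall u^0\ \forall k,\ \ \|u^k-\bar u\|\le C\vartheta^k\|u^0-\bar u\|\big\}.
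\end{align*}
We write $\rl^*$ and $\rg^*$ for their infima over $\sigma>0$ and $\rho\in(0,2)$. One would like to know these numbers, and parameters that nearly attain them.

This question has received much attention. Ghadimi et al.\ \cite{GTSJ} and Raghunathan \& Di Cairano \cite{RD} chose the parameters by minimizing rate bounds for quadratic programs. Giselsson \& Boyd \cite{GB} and Nishihara et al.\ \cite{NLRPJ} did so for smooth strongly convex objectives. The bound of \cite{GB} is minimized as $\rho\uparrow2$. It is tight over a class of problems, but it need not be attained on a given one. Under strict complementarity, the local rate is the spectral radius of an explicit matrix \cite{Boley,LFP}, so that $\rl^*$ can be computed. This leaves open $\rl^*$ in general, and $\rg^*$ even under strict complementarity.

We show that in both cases no algorithm can improve on the trivial estimate $0\le r^*\le1$. From a counter machine $M$ and $\varepsilon>0$ we construct a problem \eqref{qp} such that
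\[
M\text{ halts}\ \Longrightarrow\ r^*=0,\qquad\quad M\text{ does not halt}\ \Longrightarrow\ r^*\ge1-\varepsilon .
\]

The closest earlier results concern the stability of a single dynamical system. Blondel et al.\ \cite{BBKPT,BBKT} proved it undecidable for piecewise affine and saturated linear systems, using Hooper's work on immortal Turing machines \cite{Hooper}; see also \cite{Korda,BK} for rectifier networks. Such simulations depend on exact coefficients, and a slow orbit at one parameter value says nothing about an infimum over all values. Moreover, the linear part of \eqref{gadmm} is restricted to be a symmetric contraction.

We handle the second difficulty with networks of delay lines. For the first, we let the iteration measure its own distance $\delta$ from $(\sigma,\rho)=(1,2)$ and restart the simulation after $O(\log(1/\delta))$ machine steps, before the errors matter. Separate blocks of variables make the iteration slow for all distant parameters.

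Section \ref{s2} reduces GADMM to piecewise linear maps and delay networks. Section \ref{s3} treats the parameters near $(1,2)$. Section \ref{s4} treats the other parameters and proves the main result, Theorem \ref{main}. Section \ref{s5} discusses its scope.

\section{Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|\cdot|$ for the sum of the absolute values of the entries, and $v_+$ for the entrywise positive part. ``One can construct'' always means by an algorithm. Throughout,
\[
\beta:=\frac{\sigma-1}{\sigma+1}\in(-1,1),\qquad \lambda:=\frac\rho2\in(0,1].
\]
We allow $\rho=2$ in the analysis, so that $(\sigma,\rho)=(1,2)$ corresponds to $(\beta,\lambda)=(0,1)$.

\subsection{Piecewise linear maps}

For a continuous positively homogeneous map $T$ of $\R^N$, put $\|T\|:=\max_{\|h\|=1}\|Th\|$ and $r(T):=\lim_k\|T^k\|^{1/k}=\inf_k\|T^k\|^{1/k}$. As an infimum of continuous functions, $r(T)$ is upper semicontinuous in $T$. Moreover,
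\begin{equation}\label{orbit}
r(T)=\sup_h\ \limsup_k\|T^kh\|^{1/k}.
\end{equation}
Indeed, if $\vartheta$ exceeds the right-hand side, then each unit vector $h$ has a $k\ge1$ with $\|T^kh\|<\vartheta^k$. By compactness these $k$ can be taken bounded, and concatenation gives $\|T^k\|=O(\vartheta^k)$.

\begin{definition}
A \emph{system} is a pair $(R,\varphi)$, where $R$ is a rational symmetric matrix with $\|R\|<1$ and $\varphi$ acts on each coordinate as one of the functions $t$, $-t$, $|t|$. Let $D$ be the diagonal matrix with entries $1,-1,-1$ for these three types. We put $R_\beta:=(R+\beta I)(I+\beta R)^{-1}$ and
\[
T_{\beta,\lambda}(h):=(1-\lambda)h+\lambda R_\beta\varphi(h),\qquad A_{\beta,\lambda}:=(1-\lambda)I+\lambda R_\beta D .
\]
\end{definition}

The rate $r(T_{\beta,\lambda})$ of a direct sum of systems is the maximum of their rates.

\begin{lemma}\label{toqp}
Let $(R,\varphi)$ be a system and $Q:=(I-R)(I+R)^{-1}$. One can construct
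\begin{itemize}
\item[(a)] a problem \eqref{qp} with $\C=\R^N_+$ and $\rl(\sigma,\rho)=r(T_{\beta,\lambda})$ for all $(\sigma,\rho)$;
\item[(b)] a problem \eqref{qp} with a strictly complementary KKT point and $\rg(\sigma,\rho)=\max\{r(T_{\beta,\lambda}),r(A_{\beta,\lambda})\}$ for all $(\sigma,\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $w^k:=z^k-x^k/\sigma$ and $\psi:=2\operatorname{Proj}_\C-I$. By \eqref{gadmm}, $w^{k+1}=w^k+\rho(y^{k+1}-z^k)$ and $z^{k+1}=\operatorname{Proj}_\C w^{k+1}$. Since $(\sigma I-Q)(\sigma I+Q)^{-1}=R_\beta$, the error $w^k-\bar w$ evolves for $k\ge1$ by the strict contraction
\[
\Psi(h)=(1-\lambda)h+\lambda R_\beta\big(\psi(\bar w+h)-\psi(\bar w)\big).
\]
Every orbit of $\Psi$ occurs. The errors of $w^k$ and $(z^k,x^k)$ are comparable and control that of $y^{k+1}$, so both rates can be read from $\Psi$. We drop the subscripts $\beta,\lambda$.

(a) For the types $t,-t,|t|$ take $(\bar z_i,\bar x_i)=(1,0),(0,1),(0,0)$, and put $q:=\bar x-Q\bar z$. Then $(\bar z,\bar z,\bar x)$ is the KKT point and $\Psi=T$ near $0$. Now apply \eqref{orbit}.

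(b) For the three types take $\C_i=\R,\ [0,1],\ \R_+$ and $q_i=0,1,1$. The KKT point $(0,0,q)$ is strictly complementary. For each $k$, we have $\Psi^k=A^k$ near $0$, and $\Psi^k-T^k$ is bounded. Letting $h\to0$ and $\|h\|\to\infty$ gives $\rg\ge\max\{r(T),r(A)\}$.

Conversely, let $\vartheta$ exceed this maximum and choose $k$ with $\|T^k\|,\|A^k\|<\vartheta^k$. Then $\|\Psi^kh\|\le\vartheta^k\|h\|$ outside a compact annulus. An orbit of the strict contraction $\Psi^k$ has a uniformly bounded number of points in that annulus. Hence $\rg\le\vartheta$.
\end{proof}

\subsection{Delay networks}

Let $P$ be the embedding of the coordinates of type $|t|$. Then $\varphi(h)=Dh+2P(P^\top h)_+$, so the orbits of $T_{\beta,\lambda}$ are given by
\[
h^{k+1}=A_{\beta,\lambda}h^k+2\lambda R_\beta Pv^k,\qquad v^k=(P^\top h^k)_+ .
\]
Define the \emph{kernel}
\[
K_{\beta,\lambda}(\zeta)=\sum_{d\ge1}K_d\zeta^d:=2\lambda\zeta P^\top(I-\zeta A_{\beta,\lambda})^{-1}R_\beta P .
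\]
Directly from the definition,
\begin{equation}\label{subst}
K_{\beta,\lambda}(\zeta)=K_{\beta,1}\Big(\frac{\lambda\zeta}{1-(1-\lambda)\zeta}\Big).
\end{equation}
Suppose that $(v^k)_{k\in\mathbb Z}$ satisfies
\begin{equation}\label{conv}
v^k=\Big(\sum_{d\ge1}K_dv^{k-d}\Big)_+\quad(k\ge0),
\end{equation}
and that $|v^{-k}|=O(\vartheta^{-k})$ as $k\to\infty$ for some $\vartheta>r(A_{\beta,\lambda})$. Then $h^k:=2\lambda\sum_{d\ge1}A_{\beta,\lambda}^{d-1}R_\beta Pv^{k-d}$, $k\ge0$, is an orbit of $T_{\beta,\lambda}$ with $\|h^k\|\ge\|v^k\|$. We will obtain slow orbits in this way.

\begin{definition}
A \emph{network} is a polynomial $H(\zeta)=\sum_{d\ge2}H_d\zeta^d$ whose coefficients are rational symmetric matrices. It is \emph{mortal} if every sequence that satisfies $v^k=(\sum_dH_dv^{k-d})_+$ for all large $k$ is eventually zero.
\end{definition}

The next lemma realizes networks with long delays by systems. Its second part makes one chosen coordinate very sensitive to $\beta$.

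\begin{lemma}\label{real}
Let $\theta\in(0,1)$ be rational, let $\kappa:=(1+\theta)/2$, and let $H$ be a network with
\begin{equation}\label{adm}
\sum_d|H_d|(\theta/\kappa)^d<(1-\kappa)^2 .
\end{equation}
\begin{itemize}
\item[(a)] One can construct a system such that $RD$ is nilpotent and $K_{0,1}(\zeta)=H(\theta\zeta)$. If $H$ is mortal, then $r(T_{0,1})=0$.
\item[(b)] Given an index $i$ and an odd integer $\Delta>1$, one can also arrange that
\[
\partial_\beta K_{\beta,1}(\zeta/\theta)\big|_{\beta=0}=H^\sharp(\zeta)+g(\zeta)e_ie_i^\top .
\]
Here the matrix polynomial $H^\sharp$ depends only on $H$ and $\theta$, while $g=\sum_d g_d\zeta^d$ is a scalar polynomial with $\sum_{\Delta\mid d}g_d$ as large as desired. The same $g$ can be used for two given networks.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $\R^L$, let $S$ be the shift $e_j\mapsto e_{j+1}$, $e_L\mapsto0$, and let $\Omega_L$ be the flip $e_j\mapsto e_{L+1-j}$. The matrix $S\Omega_L$ is symmetric. A \emph{chain} of length $L$, with a sign and a weight vector $w$, is the triple
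\[
\Omega=\pm\Omega_L,\qquad J=\pm\kappa S\Omega_L,\qquad B=e_1w^\top .
\]
For several chains, take the direct sums of the matrices $\Omega$ and of the matrices $J$, and stack the matrices $B$. Put
\[
R=\begin{pmatrix}0&0&B^\top\\0&0&B^\top\\B&B&J\end{pmatrix},\qquad D=\operatorname{diag}(-I,I,\Omega),
\]
where the first block has type $|t|$ and the other two are linear.

We use every chain twice. Two equal transpositions are diagonalized by a $4\times4$ Hadamard matrix divided by $2$. Hence a rational orthogonal change of basis in the third block makes $D$ diagonal, without changing the kernel.

After one application of $RD$ the first two blocks agree. From then on the third block is multiplied by $J\Omega$, a direct sum of matrices $\kappa S$. Thus $RD$ is nilpotent and
\[
K_{0,1}(\zeta)=2\zeta^2B^\top\Omega(I-\zeta J\Omega)^{-1}B .
\]
A pair of chains of length $d-1$ contributes $\pm4\kappa^{d-2}\zeta^dww^\top$.

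Every rational symmetric matrix $Y$ is a sum of terms $\pm ww^\top$ with rational $w$ and $\sum\|w\|^2\le|Y|$. To see this, use multiples of $e_j$ and $e_j\pm e_l$, and write positive rationals as sums of rational squares. Applying this to $Y=\theta^dH_d/(4\kappa^{d-2})$ gives $K_{0,1}(\zeta)=H(\theta\zeta)$. By \eqref{adm}, $\|R\|\le\kappa+\sqrt2\|B\|<1$.

Along an orbit of $T_{0,1}$, nilpotency shows that $\theta^{-k}v^k$ eventually obeys the recurrence of $H$. If $H$ is mortal, then $v^k$, and hence $h^k$, is eventually zero. So $r(T_{0,1})=0$ by \eqref{orbit}.

(b) Let $X:=2\zeta(I-\zeta RD)^{-1}RP$ and $\Phi:=DX+2P=2(I-\zeta DR)^{-1}P$. Then $X=\zeta R\Phi$, $K_{0,1}=P^\top X$ and $DP=-P$. Since $\partial_\beta R_\beta|_{\beta=0}=I-R^2$,
\[
\partial_\beta K_{\beta,1}\big|_{\beta=0}=\tfrac\zeta2\,\Phi^\top(I-R^2)\Phi=\tfrac12(\zeta-\zeta^{-1})X^\top X+2\zeta(I-K_{0,1}).
\]
For the system of (a), this polynomial evaluated at $\zeta/\theta$ is $H^\sharp$.

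Now append two chains of length $2L$ with sign $+$ and weight $\omega e_i$, in which the diagonal entry $J_{L+1,L+1}$ is replaced by $0$. A small rational $\omega>0$, independent of $L$, keeps $\|R\|<1$. The modification cuts the link from position $L$ to position $L+1$. So $RD$ remains nilpotent, and $K_{0,1}$ and the old rows of $X$ are unchanged. The new nonzero rows of $X$ are $2\omega\zeta(\kappa\zeta)^{j-1}e_i^\top$ for $1\le j\le L$, each occurring twice. Therefore
\[
g(\theta\zeta)=4\omega^2\kappa^{-2}(\zeta-\zeta^{-1})\sum_{j=1}^L(\kappa\zeta)^{2j}.
\]
We have $g_d\ge0$ for $d>1$, and $g_{2L+1}=4\omega^2\kappa^{2L-2}\theta^{-2L-1}\to\infty$. Take $2L+1$ to be a large multiple of $\Delta$.
\end{proof}

\section{Simulation near $(\sigma,\rho)=(1,2)$}\label{s3}

From now on, $\varepsilon\in(0,1/2)$ is rational and $M$ is a two-counter machine, started in a nonhalting state with both counters zero. Whether $M$ halts is undecidable \cite{Minsky}.

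A \emph{stack machine} has a finite control and finitely many infinite stacks over a finite alphabet. Depending on its state and the top symbols, it either halts, or changes state and pushes or pops at most one symbol on each stack.

Our rates involve all starting points, so we need a machine that halts from every configuration when $M$ halts. The following lemma uses Hooper's recursion \cite{Hooper}. We give a proof because we also need a fixed initial configuration.

\begin{lemma}\label{hooper}
One can construct a stack machine $M'$ and a configuration $c_*$ with eventually constant stacks, with the following properties. If $M$ halts, then $M'$ halts from every configuration. If $M$ does not halt within $t$ steps, then neither does $M'$ started at $c_*$.
\end{lemma}

\begin{proof}
Store the counters in unary on two stacks, above markers. Two further stacks $X,Y$ hold tokens, and $\#X\in\{0,1,\dots,\infty\}$ denotes the number of consecutive tokens on top of $X$. Saved states, executed instructions and return addresses have their own stacks. Define the procedure $\mathrm{Sim}(X,Y)$:
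\begin{enumerate}
\item Save the state of $M$ and reset it. Push a marker on $Y$ and on both counter stacks.
\item While $\#X>0$: call $\mathrm{Sim}(Y,X)$, move a token from $X$ to $Y$, and execute and record one instruction of $M$. If $M$ has halted, then $M'$ halts.
\item While $\#Y>0$: move a token from $Y$ to $X$, undo the last recorded instruction, and call $\mathrm{Sim}(Y,X)$.
\item Remove the three markers, restore the state of $M$, and return.
\end{enumerate}
A control bit exchanges the roles of $X$ and $Y$ at each call and return. After a return, the caller checks that its own $\#X$ is positive. A failed check or an impossible operation halts $M'$. Let $c_*$ be the entry to the procedure with $\#X=\infty$.

A call entered with $\#X=j<\infty$ makes only calls with fewer than $j$ tokens. By induction, it halts $M'$ if $M$ halts within $j$ steps, and otherwise returns with all stacks restored. A call entered with $\#X=\infty$ makes only finite calls, and so runs until some simulation of $M$ halts. This proves the second assertion.

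Suppose that $M$ halts in $t_M$ steps and that $M'$ has an infinite run. Every call entered during this run has fewer than $t_M$ tokens and returns with the stacks restored. Consider the invocation active at the start, then the one to which it returns, and so on. In each of them both loops terminate, since $\#Y$ changes monotonically and is less than $t_M$ at each call. So each of them returns.

Let $n_i$ be the value of $\#X$ when the $i$th of them returns. Its caller then has $\#Y=n_i$ and $\#X\ge1$. The loops preserve $\#X+\#Y$, so $n_{i+1}\ge n_i+1$. But if $n_i\ge1$, the caller makes another call with at least $n_i-1$ tokens. Hence $n_i\le t_M$ for all $i$, a contradiction.
\end{proof}

We encode $M'$ by affine maps in the standard way \cite{SS,BBKT}. Choose an integer $\mu\ge64$ such that the symbols can be taken to be odd integers in $[1,\mu-2]$. A stack $s_1s_2\cdots$ is coded by $\sum_is_i\mu^{-i}\in[s_1/\mu,(s_1+1)/\mu]$. Pushing and popping $a$ are the mutually inverse maps $t\mapsto(a+t)/\mu$ and $t\mapsto\mu t-a$. One more coordinate codes the control state by a rational in $(0,1)$.

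The state and the top symbols determine a closed box, which we call a \emph{cell}. On each nonhalting cell, one step of $M'$ is an affine map $f$ that is $\mu$-Lipschitz for $\|\cdot\|_\infty$. Fix a rational $\eta\in(0,1/20)$ such that the closed $2\eta$-neighborhoods of the cells, in $\|\cdot\|_\infty$, are disjoint and lie in the open unit cube. Let $Z_\eta$ and $Z_{2\eta}$ be the unions of the $\eta$- and $2\eta$-neighborhoods of the nonhalting cells, and extend $f$ affinely to $Z_{2\eta}$.

An infinite orbit of $f$ in $Z_{2\eta}$ gives an infinite run of $M'$. Indeed, the symbol read after a push is the one pushed, a pop exactly undoes the matching push, and the symbols uncovered by unmatched pops define the initial stacks.

We enlarge the code $c$ to $\xi=(c,\tau,o_1,o_2,e)$, with a timer $\tau$, two sensors $o_1,o_2$ and an alarm $e$. For a threshold $\tau_*\in\{1/4,1/32\}$, put
\begin{align*}
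\K&:=\{c\in Z_\eta,\ \tau\le\tau_*\}\cup\{\tau\ge2\tau_*\},\\
\K'&:=\{c\in Z_{2\eta},\ \tau\le\tfrac43\tau_*\}\cup\{\tau\ge\tfrac53\tau_*\},
\end{align*}
and let $\nu(\xi):=|o_1-\frac12|+|o_2-\frac12|$. Choose a continuous map $F:\xi\mapsto\xi'$, with values in the unit cube, such that:
\begin{itemize}
\item $(c',\tau')$ is the projection onto the unit cube of $(f(c),\mu\tau+\nu(\xi))$ on the first part of $\K'$, and of $(c_*,\nu(\xi))$ on the second part (a \emph{restart});
\item $o_1'=o_2'=\frac12$;
\item $e'=0$ if $(c,\tau)\in\K$ and $e\le\frac14$, while $e'=1$ if $(c,\tau)\notin\K'$ or $e\ge\frac12$.
\end{itemize}
Different prescriptions apply on sets at positive distance from each other. Using cutoffs made from $\|\cdot\|_\infty$-distances to boxes, we can therefore build $F$ from rational affine maps, maxima and minima.

Let $\chi(\xi):=\min\{1,(2-2e)_+\}$, and for $m>0$ define
\[
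G\big(m(1,\xi)\big):=m\big(\chi(\xi),\ \min\{F(\xi),\chi(\xi)\}\big),
\]
with an entrywise minimum. Put $G=0$ when the first coordinate is $0$. Then $G$ is a continuous, positively homogeneous, piecewise linear map of the nonnegative orthant. A scale variable and a shutdown mechanism are also used in \cite{BK}.

\begin{lemma}\label{timer}
\begin{itemize}
\item[(a)] If $M$ halts, then every orbit of $G$ reaches $0$.
\item[(b)] Let $p$ be a vector supported on the two sensors, with $s:=|p|\le\frac14$. Suppose that $M$ does not halt within $\log_2(1/s)$ steps (never, if $s=0$). Then the following holds for at least one of the two thresholds. Every sequence with $\xi_{-1}=(c_*,1,\frac12,\frac12,0)+p$ and
\begin{equation}\label{pseudo}
\|\xi_{j+1}-F(\xi_j)-p\|_\infty\le\eta s\qquad(j\ge-1)
\end{equation}
has $e_j\le\frac14$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $e\ge\frac12$, the next point is zero or has $e=1$, and the point after it is zero. So an orbit that never reaches $0$ has $e<\frac12$ throughout, follows $F$, and stays in $\K'$. After the first step $\nu=0$, so any later restart makes $\tau$ zero forever. The orbit thus ends in an infinite orbit of $f$ in $Z_{2\eta}$, contrary to Lemma \ref{hooper}.

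(b) Since $\mu\ge64$, the sequence $\mu^is$ cannot meet both $(\frac18,1)$ and $(\frac1{64},\frac18)$. Choose $\tau_*$ so that it misses $(\tau_*/2,4\tau_*)$. We show inductively that $(c_j,\tau_j)\in\K$, which gives $e_{j+1}\le\eta s\le\frac14$.

The first step is a restart, and $|\nu(\xi_j)-s|\le2\eta s$ for all $j$. Consider the point reached $i$ steps after the one produced by the latest restart. Either its timer has been truncated at $1$, so that $\tau\ge2\tau_*$, or
\[
\tfrac12\mu^is\le\tau\le2\mu^is .
\]
In both cases $\tau\notin(\tau_*,2\tau_*)$. If $\tau\le\tau_*$, then $\mu^is\le\frac12$. Hence $i<\log_2(1/s)$, the configuration $f^i(c_*)$ is nonhalting, and
\[
\|c-f^i(c_*)\|_\infty\le\eta s(1+\mu+\dots+\mu^i)\le\eta .
\]
So $(c,\tau)\in\K$.
\end{proof}

We next embed $G$ in a symmetric network. Simulating asymmetric networks by symmetric ones is a known theme for Hopfield nets \cite{Orponen}. Here the simulation must last forever and must capture every orbit.

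Using $t=t_+-(-t)_+$ and $\max\{t,t'\}=t+(t'-t)_+$, write $G$ as the composition of layers $a\mapsto(W_ia)_+$, $i=0,\dots,\ell-1$, with rational $W_i$. Padding with identities, we take $\ell\ge3$ odd and the same for both thresholds.

Form a block matrix $W$, with block indices modulo $\ell$, whose block $(i+1,i)$ is $W_i$. All its other entries equal $-C_0$, where $C_0:=1+\max_i|W_i|$. Block $i+1$ of $(Wa)_+$, for $a\ge0$, can be nonzero only if $|a_i|>\sum_{j\ne i}|a_j|$. So after one step of $a\mapsto(Wa)_+$ at most one block is nonzero, and from then on this iteration runs through the layers of $G$.

Let $E$ be the all-ones matrix, and let $E_1$ be the coordinate projection onto the sensor $o_1$ in block $0$. For an odd integer $n\ge3$ and a rational $\Lambda\ge1$, put $\Delta:=3n\ell$, $C:=4(1+|W|)^2$, and
\[
\D:=\{n,\dots,5n\}\setminus\{3n\},\qquad \D':=\{n,\dots,4n-1\}\setminus\{n,2n\}.
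\]
Let $H$ be the network on $v=(a,b)$ whose recurrence is
\begin{equation}\label{net}
\begin{aligned}
a^k&=\Big(b^{k-n}+Wb^{k-2n}-CE\sum_{d\in\D'}b^{k-d}-CE\sum_{d\in\D}a^{k-d}-\Lambda E_1a^{k-\Delta+1}\Big)_+,\\
b^k&=\Big(a^{k-n}+W^\top a^{k-2n}-CE\sum_{d\in\D'}a^{k-d}-CEb^{k-n}\Big)_+ .
\end{aligned}
\end{equation}
Its coefficient matrices are symmetric.

\begin{lemma}\label{mortal}
If $M$ halts, then the network \eqref{net} is mortal.
\end{lemma}

\begin{proof}
All statements below concern large $k$. We have $|b^k|\le(1+|W|)(|a^{k-n}|+|a^{k-2n}|)$. So each entry of $b^{k-n}+Wb^{k-2n}$ is at most $\frac C2(|a^{k-2n}|+|a^{k-3n}|+|a^{k-4n}|)$. Since $2n,4n\in\D$,
\[
a^k\ne0\quad\Longrightarrow\quad |a^{k-3n}|>|a^{k-3n+j}|\quad\text{for }0<|j|\le2n .
\]
Thus $a^k\ne0$ implies $a^{k-3n}\ne0$, and no two nonzero terms lie within distance $2n$. It follows that $a$ is supported on one residue class modulo $3n$, say $0$. Then $b$ is supported on the classes $n$ and $2n$.

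For $k\equiv0\pmod{3n}$, \eqref{net} now gives in turn
\[
b^{k+n}=a^k,\qquad b^{k+2n}=0,\qquad a^{k+3n}=(Wa^k)_+ .
\]
By Lemma \ref{timer}(a), this iteration reaches $0$.
\end{proof}

\begin{theorem}\label{near}
One can construct a system with $RD$ nilpotent and a rational $\delta_0\in(0,\varepsilon)$ such that:
\begin{itemize}
\item[(a)] if $M$ halts, then $r(T_{0,1})=0$;
\item[(b)] if $|\beta|\le\delta_0$, $1-\lambda\le\delta_0$, and $M$ does not halt within $\log_2\frac1{1-\lambda}$ steps (never, if $\lambda=1$), then $r(T_{\beta,\lambda})\ge1-\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a rational $\theta\in(1-\varepsilon/2,1)$. For fixed $\Lambda$, all delays in \eqref{net} are at least $n$ and $\sum_d|H_d|=O(n)$. So \eqref{adm} holds for large $n$. Realize the networks for both thresholds by Lemma \ref{real}, with the same $\Lambda$, $n$ and $g$, taking for $i$ the sensor $o_2$ in block $0$ of $a$. Our system is the direct sum of the two. Part (a) follows from Lemma \ref{mortal}. We prove (b), choosing the constants at the end.

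\emph{The perturbed kernel.} Put $\gamma:=(1-\lambda)/(\lambda\theta)$ and $\delta:=|\beta|+\gamma$. Dividing the signal in \eqref{conv} by $(\lambda\theta)^k$ replaces the kernel by $\widetilde K(\zeta):=K_{\beta,\lambda}(\zeta/(\lambda\theta))$. Since $A_{0,1}$ is nilpotent, $r(A_{\beta,\lambda})<\lambda\theta/4$ for small $\delta$. By \eqref{subst} and Lemma \ref{real}, uniformly for $|\zeta|\le3$,
\begin{equation}\label{expand}
\widetilde K(\zeta)=H(\zeta)+\gamma\zeta^2H'(\zeta)+\beta\big(H^\sharp(\zeta)+g(\zeta)e_ie_i^\top\big)+O(\delta^2).
\end{equation}
By Cauchy's estimates, the remainder is also $O(\delta^2)$ in the norm $\sum_d2^d|K_d|$. Constants in $O(\cdot)$ may depend on the whole system.

Let $\Lambda':=\sum_{\Delta\mid d}g_d$, and define a vector $p$ supported on the sensors by
\[
p_1:=-\tfrac12\Lambda(\Delta-1)\gamma,\qquad p_2:=\tfrac12\Lambda'\beta,\qquad s:=|p_1|+|p_2| .
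\]
We will have $\Lambda'\ge2$, so that $1-\lambda\le\delta\le s=O(\delta)$. For small $\delta$, Lemma \ref{timer}(b) therefore applies, and we work in the summand with the threshold it provides.

\emph{The schedule.} Call the following entries \emph{scheduled}: block $l$ of $a^k$ when $k\equiv3nl\pmod\Delta$, and all of $b^k$ when $k\equiv n\pmod{3n}$. Round $j$ consists of the times $j\Delta\le k<(j+1)\Delta$.

The \emph{exact round} from $m(1,\xi)$ starts with this vector in block $0$ of $a$. It follows $b^{k+n}=a^k$ and $a^{k+3n}=(Wa^k)_+$, and its unscheduled entries are zero. If $\xi$ has entries in $[0,2]$ and $e\le\frac14$, its output is $m(1,F(\xi))$. The layers are Lipschitz and vanish at $0$, so the signal at each scheduled time then has norm between $m/C_1$ and $C_1m$. Here $C_1$ depends only on $W$.

For every $j<0$, prescribe the exact round from $(1,\xi_{-1})$, with $\xi_{-1}$ as in Lemma \ref{timer}. For $k\ge0$, define the signal by \eqref{conv} with kernel $\widetilde K$. We prove by induction on time that:
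\begin{itemize}
\item all unscheduled entries vanish;
\item round $j$ starts from some $m_j(1,\xi_j)$ and is within $O(\delta)m_j$ of the exact round from this vector;
\item \eqref{pseudo} holds and $|m_{j+1}/m_j-1|\le s$.
\end{itemize}
By Lemma \ref{timer}(b), the last property keeps $e_j\le\frac14$. Consider a time $k\ge0$ with $j\Delta<k\le(j+1)\Delta$. The \emph{input} of an entry is the expression whose positive part is taken.

\emph{Unscheduled entries.} The term $H$ of \eqref{expand} gives each of them an input at most $-c_1m_j$, for a fixed $c_1>0$ and small $\delta$. There are four cases, with congruences modulo $3n$.
\begin{itemize}
\item For $a^k$ with $k\not\equiv0$, some $d\in\D$ is congruent to $k$. The only possible positive term is $b^{k-n}$, for $k\equiv2n$, and $CEa^{k-2n}$ dominates it.
\item For the unscheduled blocks of $a^k$ with $k\equiv0$, the entries $-C_0$ of $W$ give the bound.
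\item For $b^k$ with $k\equiv2n$, the term $CEb^{k-n}$ dominates $W^\top a^{k-2n}$.
\item For $b^k$ with $k\not\equiv n,2n$, there is no positive term, and some $d\in\D'$ is congruent to $k$.
\end{itemize}
The other terms of \eqref{expand} contribute $O(\delta)m_j$. So these entries vanish for small $\delta$.

\emph{Scheduled entries.} The term $H$ gives exactly $a^{k-n}$ as input to $b^k$, and exactly $Wb^{k-2n}$ as input to $a^k$. The two sensors in $a$ are nonzero only at multiples of $\Delta$. In any bounded number of preceding rounds, their values at those times are $(\frac12+O(\delta))m_j$.

Hence the term $-\gamma\Lambda(\Delta-1)\zeta^\Delta E_1$ of $\gamma\zeta^2H'$ adds $(p_1+O(\delta^2))m_j$ to $o_1$. Likewise, $\beta g$ adds $(p_2+O(\delta^2))m_j$ to $o_2$.

The rest of $\zeta^2H'$ has delays at most $5n+1$, which reach at most five scheduled times. Its coefficients are bounded by $n$ times a constant depending only on $W$. Propagating the errors through the $2\ell$ scheduled times of a round gives
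\begin{equation}\label{round}
\Big\|\frac{m_{j+1}}{m_j}(1,\xi_{j+1})-\big(1,F(\xi_j)+p\big)\Big\|_\infty\le C_2n\gamma+C_3|\beta|+O(\delta^2).
\end{equation}
Here $C_2$ depends only on $W$. The constant $C_3$ accounts for $H^\sharp$, and does not depend on $g$.

\emph{Choice of constants.} We take each constant large enough for both thresholds. First choose $\Lambda\ge\max\{1,8C_2/\eta\}$. Then choose $n$ so that \eqref{adm} holds. Then choose $g$ with $\Lambda'\ge\max\{2,16C_3/\eta\}$.

The first two terms on the right of \eqref{round} now total at most $\eta s/8$. For small $\delta_0$ the whole right-hand side is at most $\eta s/4$. This gives \eqref{pseudo} and $|m_{j+1}/m_j-1|\le s$, and closes the induction.

Consequently $r(T_{\beta,\lambda})\ge\lambda\theta(1-s)\ge1-\varepsilon$, after decreasing $\delta_0$ if necessary. All the constants come from norms of rational matrices and Cauchy estimates for explicit rational functions, so a suitable $\delta_0$ can be computed.
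\end{proof}

\section{Undecidability of the best linear rate}\label{s4}

We now add blocks that do not involve $M$. They have rate $0$ at $(\beta,\lambda)=(0,1)$, and together they are slow outside a prescribed neighborhood of this point. For a linear block with rate $0$ there, the rate at $(0,\lambda)$ is $1-\lambda$. So the relaxation factor requires a nonlinear construction.

\begin{lemma}\label{farrho}
For every rational $\delta_0\in(0,\varepsilon)$, one can construct a rational $\beta_0>0$ and a system such that $RD$ is nilpotent, $r(T_{0,1})=0$, and
\[
r(T_{\beta,\lambda})\ge1-\varepsilon\qquad\text{for }|\beta|\le\beta_0,\quad \varepsilon\le\lambda\le1-\delta_0 .
\]
\end{lemma}

\begin{proof}
For an integer $n\ge2$ and a rational $\omega\in(0,1)$, put
\begin{equation}\label{gadget}
U(\zeta):=\zeta^{3n}-\omega\sum_{d=n}^{5n}\zeta^d,\qquad
H:=\begin{pmatrix}U-\zeta^{4n}-\zeta^{8n}&\zeta^nU-\zeta^{2n}\\ \zeta^nU-\zeta^{2n}&0\end{pmatrix}.
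\end{equation}
The first coordinate repeats a pulse and the second extinguishes it. For $\lambda<1$, the pulse will be too spread out to activate the second coordinate.

\emph{Mortality.} Write $v=(a,b)$, and let $Ua$ denote convolution with the coefficients of $U$. For large $k$ we have $(Ua)^k\le a^{k-3n}$, and so
\[
b^k=\big((Ua)^{k-n}-a^{k-2n}\big)_+\le a^{k-4n}.
\]
It follows that $(Ub)^{k-n}\le a^{k-8n}$ and $b^{k-2n}+a^{k-4n}\ge((Ua)^{k-3n})_+$. The equation for $a$ then gives
\[
a^k\le\Big((Ua)^k-\big((Ua)^{k-3n}\big)_+\Big)_+ .
\]
In particular $a^k\le((Ua)^k)_+$. Hence $(Ua)^k\le a^{k-3n}\le((Ua)^{k-3n})_+$, and $a^k=0$ for large $k$. So $H$ is mortal.

\emph{The kernel at a fixed $\lambda_*\in(0,1)$.} Put $r_*:=1-\lambda_*+\lambda_*\theta$ and $\alpha:=\lambda_*\theta/r_*\in(0,1)$, where the rational $\theta\in(1-\varepsilon/2,1)$ is chosen so that $3/\alpha\notin\mathbb Z$. For large $n$, \eqref{adm} holds, and we realize $H$ by Lemma \ref{real}(a). By \eqref{subst},
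\[
K_{0,\lambda_*}(\zeta/r_*)=\sum_{k\ge1}K(k)\zeta^k,\qquad K(k)=\sum_d\pi_d(k)H_d,
\]
where
\[
\pi_d(k):=\binom{k-1}{d-1}\alpha^d(1-\alpha)^{k-d}.
\]
We have $\sum_d\pi_d(k)=\alpha$. By Hoeffding's inequality, the sum of $\pi_d(k)$ over $d\le8n$ with $|d-\alpha k|\ge n/4$ is $O(\exp(-c_2(k+n)))$, where $c_2>0$ depends only on $\alpha$. We call such quantities \emph{negligible}.

Since
\[
\frac{\pi_{3n}(k+1)}{\pi_{3n}(k)}=1+\frac{3n-1-\alpha k}{k-3n+1}\qquad(k\ge3n),
\]
the function $\pi_{3n}$ is maximal at $k_*:=\lceil(3n-1)/\alpha\rceil$. Because $3/\alpha\notin\mathbb Z$, we may let $n\to\infty$ along a sequence on which $(3n-1)/\alpha$ stays a fixed distance from $\mathbb Z$.

By Stirling's formula, $\pi_{3n}(k_*)$ has order $n^{-1/2}$, and $\max_k\pi_{4n}(k)\sim\sqrt{3/4}\,\pi_{3n}(k_*)$. By the ratio above, the gap between the two largest values of $\pi_{3n}$ has order $n^{-3/2}$. Choose $\omega$ so that $\alpha\omega$ lies in the middle third of this gap. For large $n$ we obtain
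\begin{align*}
&t_0:=K_{11}(k_*)\in[n^{-2},1],\\
&K_{11}(k)\le-n^{-2}\quad\text{for }\tfrac12k_*\le k\le\tfrac32k_*,\ k\ne k_*,\\
&K_{21}(k)\le-n^{-2}\quad\text{for }\tfrac56k_*\le k\le\tfrac{11}6k_* .
\end{align*}
Indeed, in these two windows the sums $\sum_{d=n}^{5n}\pi_d(k)$ and $\sum_{d=2n}^{6n}\pi_d(k)$, respectively, equal $\alpha$ up to an error exponentially small in $n$. Outside the windows, the positive parts of $K_{11}$ and $K_{21}$ are negligible. So is $|K_{11}(jk_*)|$ for $j\ge2$, since the delays of $H_{11}$ lie in $[n,5n]\cup\{8n\}$.

\emph{A slow orbit.} Put $K(0):=0$. For $t\in[t_0/2,2t_0]$, $i\in\{1,2\}$ and $0\le k<k_*$, let
\[
I_{i,k}(t):=\sum_{j\ge0}K_{i1}(k+jk_*)\,t^{-j}.
\]
Since $1/t\le2n^2$, the negligible terms contribute $o(n^{-2})$. Thus $I_{1,0}(t)=t_0/t+o(1)$. Every other $I_{i,k}$ contains a term from the corresponding window with $j\le1$, and this term is at most $-n^{-2}/2$. Fix $n$ so large that
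\begin{equation}\label{strict}
I_{1,0}(t_0/2)>1>I_{1,0}(2t_0),\qquad \max_tI_{i,k}(t)<0\quad\text{for }(i,k)\ne(1,0),
\end{equation}
and that $r_*(t_0/2)^{1/k_*}>\max\{1-\varepsilon,1-\lambda_*\}$.

We have $r(A_{0,\lambda_*})=1-\lambda_*$. So the same series, formed from $K_{\beta,\lambda}(\zeta/r_*)$, converge and are continuous for $(\beta,\lambda)$ near $(0,\lambda_*)$. Hence \eqref{strict} holds on a neighborhood of this point.

At each point of the neighborhood, choose $t$ with $I_{1,0}(t)=1$. The signal with $a^{jk_*}=(r_*^{k_*}t)^j$ for $j\in\mathbb Z$, and all other entries zero, satisfies \eqref{conv}. With $k=k_*$, it gives
\begin{equation}\label{eig}
T_{\beta,\lambda}^kh=t'h\qquad\text{for some }h\ne0\text{ and }t'\ge(1-\varepsilon)^k .
\end{equation}

\emph{Covering.} By compactness, there are a finite direct sum of such systems, a rational $\beta_0>0$ and an integer $k_0$ with the following property: at every point of $[-\beta_0,\beta_0]\times[\varepsilon,1-\delta_0]$, \eqref{eig} holds for some $1\le k\le k_0$. This property is a first-order sentence over the reals, and hence is decidable \cite{Tarski}. We find suitable data by enumerating $\beta_0$, $k_0$ and the finite sums of realizations of \eqref{gadget}.
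\end{proof}

For the penalty parameter, we use the familiar sensitivity of a long Jordan block to a corner perturbation \cite{TE}.

\begin{lemma}\label{farsigma}
For every rational $\beta_0\in(0,\varepsilon)$, one can construct a system with no coordinates of type $|t|$ such that $RD$ is nilpotent and $r(T_{\beta,\lambda})\ge1-\varepsilon$ whenever $|\beta|\ge\beta_0$ or $\lambda\le\varepsilon$.
\end{lemma}

\begin{proof}
The block $R=0$, $D=\operatorname{diag}(1,-1)$ has rate $1-\lambda+\lambda|\beta|$. This covers $\lambda\le\varepsilon$ and $|\beta|\ge1-\varepsilon$.

For $\beta_0\le|\beta|\le1-\varepsilon$, take two copies of $R=\kappa S\Omega_L$, $D=\Omega_L$, and diagonalize $D$ as in Lemma \ref{real}. Here $RD=\kappa S$ is nilpotent. If $\kappa=1$, then $R_\beta D=S+\beta e_1e_L^\top$, whose eigenvalues are the $L$th roots of $\beta$. For large $L$, one of them is within $\varepsilon/2$ of $1$, uniformly in this range of $\beta$.

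By continuity, for a rational $\kappa<1$ close to $1$ there is still an eigenvalue $t$ with $|1-t|<\varepsilon$. Then $|1-\lambda+\lambda t|\ge1-\varepsilon$. Suitable $L$ and $\kappa$ are again found by enumeration and \cite{Tarski}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
From a rational $\varepsilon\in(0,1/2)$ and a two-counter machine $M$, one can construct a problem \eqref{qp} with $\C=\R^N_+$ such that $r=\rl$ has the following properties.
\begin{itemize}
\item[(a)] If $M$ halts, then $r(1,\rho)\to0$ as $\rho\uparrow2$. In particular, $r^*=0$.
\item[(b)] If $M$ does not halt, then $r(\sigma,\rho)\ge1-\varepsilon$ for all $\sigma>0$ and all $\rho\in(0,2]$.
\item[(c)] If $r(\sigma,\rho)<1-\varepsilon$ for some $\sigma>0$ and $\rho\in(0,2)$, then $M$ halts within $\log_2\frac2{2-\rho}$ steps.
\end{itemize}
One can also construct a problem \eqref{qp} with a strictly complementary KKT point such that $r=\rg$ satisfies (a)--(c).
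\end{theorem}

\begin{proof}
Apply Theorem \ref{near}. Apply Lemma \ref{farrho} with the resulting $\delta_0$, and decrease $\beta_0$ so that $\beta_0\le\delta_0$. Then apply Lemma \ref{farsigma}. Take the direct sum of the three systems, and convert it into two problems by Lemma \ref{toqp}.

If $M$ halts, then $r(T_{0,1})=r(A_{0,1})=0$. Upper semicontinuity gives (a).

Whatever $M$ does, Lemmas \ref{farrho} and \ref{farsigma} give $r(T_{\beta,\lambda})\ge1-\varepsilon$ unless $|\beta|<\beta_0$ and $\lambda>1-\delta_0$. In this remaining region, Theorem \ref{near}(b) gives (b) and (c).
\end{proof}

In the following corollaries, $r$ is either $\rl$ on the problems with $\C=\R^N_+$, or $\rg$ on the problems with a strictly complementary KKT point.

\begin{corollary}\label{approx}
For no constant $\vartheta<1/2$ is there an algorithm that computes $r^*$ with absolute error at most $\vartheta$.
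\end{corollary}

\begin{proof}
Take $\varepsilon<1-2\vartheta$ in Theorem \ref{main}. Such an algorithm would distinguish $r^*=0$ from $r^*\ge1-\varepsilon$, and so decide whether $M$ halts.
\end{proof}

The constant $1/2$ is sharp, since one can always answer $1/2$.

\begin{corollary}\label{rule}
Consider any algorithm that terminates on every problem and returns rational parameters $\sigma>0$ and $\rho\in(0,2)$. For every $\varepsilon>0$, there is a problem with $r^*=0$ on which the returned parameters satisfy $r(\sigma,\rho)\ge1-\varepsilon$.
\end{corollary}

\begin{proof}
We may take $\varepsilon\in(0,1/2)$ rational. Suppose that there is no such problem. Given $M$, run the algorithm on the problem of Theorem \ref{main}. By parts (a) and (c), $M$ halts if and only if it halts within $\log_2\frac2{2-\rho}$ steps. This decides the halting problem.
\end{proof}

Termination on every problem is essential in Corollary \ref{rule}. For $\rl$, one can compute the KKT point and the local map $T_{\beta,\lambda}$, and then search for rational parameters and an integer $k$ with $\|T_{\beta,\lambda}^k\|<\vartheta^k$. For rational $\vartheta\in(0,1)$, this search succeeds exactly when $\rl^*<\vartheta$. Together with Theorem \ref{main}, this shows that deciding $\rl^*<\vartheta$ is equivalent to the halting problem.

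\section{Conclusions}\label{s5}

GADMM converges linearly on every problem \eqref{qp}, and explicit upper bounds for its rate are known. We have shown that no computable bound can approximate the best rate over the penalty parameter and the relaxation factor, and that no computable rule can select nearly optimal parameters. For the local rate, strict complementarity removes the obstruction. For the global rate it does not.

The result concerns worst-case asymptotic rates for constant parameters and without proximal terms. The dimension and the condition number of our problems depend on $M$. Corollary \ref{approx} remains true if $\rho=2$ is admitted, whereas the proof of Corollary \ref{rule} uses the standard range $\rho<2$. We do not know whether the same gap occurs in a fixed dimension, or when semi-proximal terms are tuned as well.

\end{document}
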